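\documentclass[twocolumn]{autart}
\usepackage{amsmath,amssymb}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\begin{frontmatter}

\title{Four platoons decide string stability of mixed unidirectional and bidirectional strings under linear integral control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies platoons of double integrators under distributed integral control in which each vehicle has its own symmetry constant, that is, its own weight on the vehicle behind. The couplings are linear, the gains are nonnegative and common to all vehicles, and every vehicle knows the reference. We show that such a controller can be disturbance string stable for every uniform choice of the constant in $[0,1]$, and yet fail when bidirectional and predecessor following vehicles alternate. We then prove that all mixtures of these two types, of any length and in any order, are string stable if and only if four platoons are: those in which every vehicle, every second vehicle, every third vehicle, or no vehicle ignores its follower. None of the four can be omitted. For arbitrary constants in $[0,1]$, a margin of 21\% on the neighbour gains of the two pure platoons is sufficient, and a margin of 15\% is not.
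\end{abstract}

\end{frontmatter}

\section{Introduction}
A platoon is string stable when its tracking errors obey bounds that do not depend on its length \cite{Swaroop}. With constant spacing, this property is usually obtained by giving the vehicles access to a reference \cite{Seiler}. Disturbance string stability (DSS) is the version that bounds the peak errors when all vehicles are disturbed \cite{Besselink}.

Contraction conditions for DSS of nonlinear bidirectional platoons were found by Monteil, Russo and Shorten \cite{Monteil}. Silva, Donaire, McFadyen and Ford \cite{Silva} added a distributed integrator that rejects constant disturbances. Later work covers actuator dynamics \cite{SilvaAct}, and delays and polynomial disturbances \cite{Xie}. All these conditions are sufficient only.

In \cite{Monteil,Silva}, vehicle $i$ weights its follower by its own symmetry constant $\varepsilon_i\in[0,1]$. The value $1$ gives a bidirectional vehicle. The value $0$ gives a predecessor following vehicle, such as one whose rear sensor is missing or has failed. The constants appear in the error bounds through $\max_i\varepsilon_i$, so the bounds do not show whether their order along the string matters. We ask which gains give DSS for \emph{every} arrangement, and which arrangements are the worst.

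Two earlier results are close to this question. Herman et al.\ \cite[Theorem 3]{Herman} treat vehicles of any order and a frequency domain notion of string stability. They give a sufficient condition valid for all $\varepsilon_i$, which for constants in $[0,1]$ amounts to the predecessor following test at four times the gain. Wang and Horn \cite{Wang} give a necessary string stability condition for traffic that mixes car following and bilateral control. We know of no finite test for all arrangements that is both necessary and sufficient.

Our main contribution is such a test for the controller of \cite{Silva}, with linear couplings, common nonnegative gains and $\varepsilon_i\in\{0,1\}$. Only the patterns of period one, two and three and the fully bidirectional platoon need to be checked, and each of them is needed. The reduction is a property of the controller: the spectrum of the mixed platoons has infinitely many lobes, but a curvature bound on the stability region makes all except three of them redundant. For $\varepsilon_i\in[0,1]$, we obtain an exact spectral condition, an explicit exact test when the integrator depends weakly on the neighbours' positions, and a nearly sharp gain margin.

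Section \ref{sec:problem} sets up the problem, and Section \ref{sec:design} derives the conditions on the gains. Section \ref{sec:examples} gives two numerical examples, and Section \ref{sec:conclusion} concludes.

\section{Notation and Problem Formulation}\label{sec:problem}
\subsection{Notation}
We write $\jj$ for the imaginary unit. For a complex number $\lambda$, we always put $\lambda=x+\jj y$ and $h=4-x$. For a vector with one block per vehicle, $|z|_\infty=\max_i|z_i|_2$. The induced matrix norm and the supremum norm of a signal are both written $\|\cdot\|_\infty$. The classes $\mathcal K$ and $\mathcal{KL}$ are the usual ones.

\subsection{Problem Formulation}
Consider $N\ge1$ vehicles $\ddot q_i=u_i+\bar w_i+w_i(t)$, where $\bar w_i$ is constant and forces are normalised by the masses. The reference $q_0$ has constant speed. Let $e_i=q_i-q_0+\delta_{i,0}$ be the error from the desired position, with $e_0=0$. A \emph{profile} is a vector $\varepsilon\in[0,1]^N$ with $\varepsilon_N=0$, since the last vehicle has no follower. It defines the $N\times N$ matrix $L=L_\varepsilon$ by
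\[
(Le)_i=(e_i-e_{i-1})+\varepsilon_i(e_i-e_{i+1}).
\]
We use the controller of \cite[Section 4]{Silva} with linear couplings,
\begin{equation}\label{eq:ctrl}
\begin{split}
u&=-(K^{p0}I+K^pL)e-(K^{v0}I+K^vL)\dot e+k\zeta,\\
\dot\zeta&=-(G^{p0}I+G^pL)e-(G^{v0}I+G^vL)\dot e .
\end{split}
\end{equation}
Throughout, the gains are nonnegative scalars and $k>0$. We call $K^p,K^v,G^p,G^v$ the \emph{neighbour gains}. With $z_i=[e_i\ \ \dot e_i\ \ \zeta_i+\bar w_i/k]^T$, the closed loop is
\begin{equation}\label{eq:cl}
\dot z=(I\otimes F_0-L\otimes F_1)z+w\otimes[0\ 1\ 0]^T ,
\end{equation}
where the $3\times3$ matrices $F_0,F_1$ depend only on the gains. They satisfy $\det(sI-F_0+\lambda F_1)=a(s)+\lambda b(s)$, with
\begin{align*}
a(s)&=s^3+K^{v0}s^2+(K^{p0}+kG^{v0})s+kG^{p0},\\
b(s)&=K^vs^2+(K^p+kG^v)s+kG^p .
\end{align*}
Let $a_l,b_l$ be the coefficients of $s^l$. The \emph{stability region}
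\[
\Lambda=\{\lambda\in\mathbb C: a+\lambda b\text{ is Hurwitz}\}
\]
is open and symmetric about the real axis.

\begin{defn}[DSS of a Family]
A family of profiles is DSS if there are $\gamma\in\mathcal{KL}$ and $\Gamma\in\mathcal K$ such that, for every profile in the family, all solutions of \eqref{eq:cl} satisfy
\[
|z(t)|_\infty\le\gamma(|z(0)|_\infty,t)+\Gamma\big(\max_i\|w_i\|_\infty\big),\quad t\ge0 .
\]
\end{defn}
This is the estimate for the augmented state used in \cite{Silva}, and it includes rejection of the constant disturbances.

The following families contain one profile of each length. In the platoon $\mathcal P_m$, vehicle $i<N$ has $\varepsilon_i=0$ if $m$ divides $i$, and $\varepsilon_i=1$ otherwise. In the uniform platoon $\mathcal U_\epsilon$, it has $\varepsilon_i=\epsilon$. Thus $\mathcal P_1=\mathcal U_0$, and we put $\mathcal P_\infty=\mathcal U_1$. We also let $\mathcal M_{\{0,1\}}$ and $\mathcal M_{[0,1]}$ be the families of all profiles, of all lengths, with values in the indicated set. The problem is to find the gains for which these two families are DSS.

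\section{Controller Design}\label{sec:design}
We first reduce DSS to the inclusion in $\Lambda$ of a set that depends only on the family. We then determine which shapes $\Lambda$ can have.

\subsection{Spectral Conditions for String Stability}
For a family $\mathcal F$, define
\[
\Sigma(\mathcal F)=\Big\{\lambda:\inf_{\varepsilon\in\mathcal F}\ \inf_{|v|_\infty=1}|(L_\varepsilon-\lambda I)v|_\infty=0\Big\}.
\]
The next statement is a uniform version of the modal test of Fax and Murray \cite{Fax}. The use of resolvents in place of eigenvalues is standard for long nonnormal matrices \cite{Davies,Trefethen}.

\begin{prop}[Spectral Condition]\label{prop:spec}
A family $\mathcal F$ is DSS if and only if $\Sigma(\mathcal F)\subset\Lambda$.
\end{prop}
\begin{pf}
The infimum is 1-Lipschitz in $\lambda$, and $\|L\|_\infty\le4$. Hence $\Sigma=\Sigma(\mathcal F)$ is compact, and the resolvents are uniformly bounded on compact subsets of its complement.

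If $\Sigma\subset\Lambda$, take a cycle in $\Lambda\setminus\Sigma$ that winds once around $\Sigma$. The transition matrix of \eqref{eq:cl} is
\[
\frac1{2\pi\jj}\oint(\lambda I-L)^{-1}\otimes e^{t(F_0-\lambda F_1)}\,d\lambda .
\]
Its norm is at most $Ce^{-ct}$, with $C,c>0$ independent of the profile. This gives DSS.

Conversely, let $\lambda\in\Sigma\setminus\Lambda$, and let $(F_0-\lambda F_1)\xi=s\xi$ with $|\xi|_2=1$ and $\re s\ge0$. Suppose that DSS holds, and choose $T$ with $\gamma(1,T)\le1/4$. For $|v|_\infty=1$, the unforced complex solution from $v\otimes\xi$ then has $|z(T)|_\infty\le1/2$. By variation of constants, $z(T)$ differs from $e^{sT}v\otimes\xi$ by at most $C_T|(L-\lambda I)v|_\infty$, with $C_T$ independent of the profile. This can be made arbitrarily small, which contradicts $|e^{sT}|\ge1$. \hfill\qed
\end{pf}

Let $D_\varepsilon(\lambda)=\det(L_\varepsilon-\lambda I)$. Replacing both off-diagonals of $L$ by the entries $-\sqrt{\varepsilon_i}$ gives a symmetric matrix $\tilde L$, and preserves the principal minors of $L-\lambda I$. Thus the zeros of $D_\varepsilon$ are real, and they lie in $[0,4]$ by Gershgorin's theorem for $L$. In particular, $|D_\varepsilon|$ increases with $|y|$.

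For the profile $(1,\dots,1,0)$ of length $m$, write $D_\varepsilon=P_m$. The recurrence $P_m=(2-\lambda)P_{m-1}-P_{m-2}$, with $P_0=1$ and $P_1=1-\lambda$, gives
\begin{gather}
P_2=1-3\lambda+\lambda^2,\qquad P_3=1-6\lambda+5\lambda^2-\lambda^3,\nonumber\\
P_m(2+2\cos\phi)=(-1)^m\frac{\sin((m+\frac12)\phi)}{\sin(\phi/2)}.\label{eq:cheb}
\end{gather}
The zeros of these polynomials are dense in $[0,4]$. Put
\[
\Omega_m=\{\lambda:|P_m(\lambda)|\le1\},
\]
which lies in $x\ge0$ because $P_m(0)=1$. Let $E_\epsilon$ be the filled ellipse with centre $1+\epsilon$, real semi-axis $1+\epsilon$ and imaginary semi-axis $1-\epsilon$.

\begin{prop}[Spectra of the Families]\label{prop:sets}
The following properties hold.

\emph{(i)} $\Sigma(\mathcal P_m)$ contains $\Omega_m$, and its other points are zeros of $P_1,\dots,P_{m-1}$.

\emph{(ii)} For $\mathcal F=\mathcal M_{\{0,1\}}$ or $\mathcal M_{[0,1]}$, the set $\Sigma(\mathcal F)$ is the closure of $\bigcup_{\varepsilon\in\mathcal F}\{|D_\varepsilon|\le1\}$.

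\emph{(iii)} $\Sigma(\mathcal U_\epsilon)\subset E_\epsilon\cup[0,4]$, and $\Sigma(\mathcal P_\infty)=[0,4]$.
\end{prop}
\begin{pf}
Repeat a profile $\varepsilon$ of length $m$ several times. The resulting matrix is block lower bidiagonal. If $D=D_\varepsilon(\lambda)$ vanishes, then $\lambda$ is an eigenvalue. Otherwise, $H=(L_\varepsilon-\lambda I)^{-1}$ has $H_{m1}=1/D$. The block of the full resolvent that lies $n\ge1$ steps below the diagonal is
\[
D^{1-n}\,(\text{first column of }H)\,(\text{last row of }H),
\]
and its bottom left entry is $D^{-n-1}$. The row sums therefore stay bounded if and only if $|D|>1$. A shorter last block only replaces $H$ by its own resolvent in the last block row. This proves (i) and one inclusion in (ii).

Now fix $\lambda\notin[0,4]$, at distance $d$ from that interval. For any profile, let $H=(L-\lambda I)^{-1}$, and let $\Delta_i$ be the principal minor of $L-\lambda I$ on the indices $i+1,\dots,N$, with $\Delta_N=1$. Cramer's rule gives, for $i>l$,
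\[
H_{il}=H_{ll}\Delta_i/\Delta_l,\qquad H_{li}=\varepsilon_l\cdots\varepsilon_{i-1}H_{il}.
\]
Also $|H_{ll}|\le1/d$, since $H_{ll}$ is a diagonal entry of the resolvent of $\tilde L$.

Consider two symmetric matrices with spectra in $[0,4]$ whose difference has rank at most two. By interlacing, their eigenvalue counting functions differ by at most two. Integration by parts shows that the logarithms of the moduli of their characteristic polynomials at $\lambda$ differ by at most $8/d$. Setting $\varepsilon_i=0$ is such a change. It turns $\Delta_l$ into $D_{\varepsilon'}\Delta_i$, where $\varepsilon'=(\varepsilon_{l+1},\dots,\varepsilon_{i-1},0)$ has length $i-l$. Hence
\begin{equation}\label{eq:green}
|H_{li}|\le|H_{il}|\le d^{-1}e^{8/d}/|D_{\varepsilon'}(\lambda)| .
\end{equation}
Suppose that $\lambda$ is outside the closure in (ii), which contains $[0,4]$. Move it slightly towards the nearest point of $[0,4]$, to a point $\lambda'$ that is still outside. There is $\rho>1$ with $|t-\lambda|\ge\rho|t-\lambda'|$ for all $t\in[0,4]$. Thus $|D_{\varepsilon'}(\lambda)|\ge\rho^{i-l}$, and \eqref{eq:green} bounds $\|H\|_\infty$ uniformly. This proves (ii).

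For $\mathcal U_\epsilon$, a further change of rank one turns $D_{\varepsilon'}$ into the Toeplitz determinant $(r_1^{n+1}-r_2^{n+1})/(r_1-r_2)$. Here $n=i-l$, and $r_1,r_2$ solve $r^2-(1+\epsilon-\lambda)r+\epsilon=0$. For $\lambda\notin E_\epsilon$ we have $|r_1|>1>|r_2|$, so \eqref{eq:green} again gives a uniform bound. Finally, $E_1=[0,4]$, and the eigenvalues in $\mathcal P_\infty$ are dense there. \hfill\qed
\end{pf}

The set $\Sigma(\mathcal M_{\{0,1\}})$ can be found explicitly. Write $\lambda=2+2\cos(\alpha\pm\jj\beta)$, with $0\le\alpha\le\pi$ and $\beta\ge0$. Use \eqref{eq:cheb}, the value $|P_m(4)|=2m+1$, and the identity $|\sin(\alpha+\jj\beta)|^2=\sin^2\alpha+\sinh^2\beta$. They show that $\lambda\in\Omega_m$ if and only if $\alpha>0$ and
\begin{equation}\label{eq:lobe}
\sinh(m\beta)\sinh((m+1)\beta)\le S_m,
\end{equation}
where $S_m=-\sin(m\alpha)\sin((m+1)\alpha)$. Let the lobe $\mathcal B_n$ be the part of $\Omega_n$ with $\pi/(n+1)\le\alpha\le\pi/n$.

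\begin{prop}[Spectrum of the Mixtures]\label{prop:lobes}
We have
\[
\Sigma(\mathcal M_{\{0,1\}})=\{4\}\cup\bigcup_{n\ge1}\mathcal B_n,\qquad \Omega_3\subset\Omega_1\cup\mathcal B_3 .
\]
On $\mathcal B_3$ we have $|y|<0.273h$. On $\mathcal B_n$ with $n\ge4$,
\begin{equation}\label{eq:small}
0<h<3/4,\qquad |y|<0.16h+h^2/8 .
\end{equation}
\end{prop}
\begin{pf}
For a profile with values in $\{0,1\}$, $D_\varepsilon$ is a product of polynomials $P_m$. So the spectrum is the closure of $\bigcup_m\Omega_m$. Let $\lambda\in\Omega_m$ and $n=\lfloor\pi/\alpha\rfloor$. We claim that \eqref{eq:lobe} also holds with $n$ in place of $m$.

Let $n=1$. One of $m,m+1$ is even, so $S_m\le\frac12m(m+1)S_1$. For the same reason, the left side of \eqref{eq:lobe} is at least $\frac12m(m+1)\sinh\beta\sinh2\beta$. The claim follows.

Let $n\ge2$. As $S_m\ge0$, there is an integer $r\ge1$ with $m\le r\pi/\alpha\le m+1$. Then $S_m=f(r\pi/\alpha)$ and $S_n=f(\pi/\alpha)$, where
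\[
f(t)=\sin(\theta\alpha)\sin((1-\theta)\alpha),\qquad\theta=\operatorname{dist}(t,\mathbb Z).
\]
Since $\alpha\le\pi/2$, this expression is increasing and concave in $\theta\in[0,\frac12]$, and it vanishes at $0$. Hence $S_m\le rS_n$. If $S_m=0$, then $\beta=0$ and the claim holds. Otherwise $m=\lfloor r\pi/\alpha\rfloor\ge rn$, and the claim follows from $\sinh m\beta\ge r\sinh n\beta$.

Thus $\bigcup_m\Omega_m=\bigcup_n\mathcal B_n$. The inclusion for $\Omega_3$ follows because $S_3\ge0$ requires $\alpha\in[\pi/4,\pi/3]$ or $\alpha\ge\pi/2$, and $\alpha=\pi/2$ gives only $\lambda=2$.

On $\mathcal B_n$ with $n\ge3$, write $\alpha=2\pi/(2n+1+t)$ with $|t|\le1$. Put $\sigma=\sin(\alpha/2)$ and $M=n(n+1)$. Then
\[
M\sinh^2\beta\le S_n=\sigma^2-\sin^2(t\alpha/2)\le(1-t^2)\sigma^2 .
\]
In particular, the compact sets $\mathcal B_n$ shrink to the point $4$, which gives the formula for the spectrum. Next, $|y|=2\sin\alpha\sinh\beta$ and $h=2-2\cos\alpha\cosh\beta\ge4\sigma^2-\sinh^2\beta$. Therefore
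\[
h\ge\Big(4-\frac1M\Big)\sigma^2,\qquad
\frac{|y|}h\le\frac{4\sqrt{M(1-t^2)}}{4M-1}\cos\frac\alpha2 .
\]
Inserting the smallest $\alpha$ and the smallest $|t|$ of each case gives the following strict bounds.
\[
\begin{array}{l|c|c}
 & |y|/h\ \text{below} & 0.16+h/8\ \text{above}\\ \hline
n=3 & 0.273 & \\
n=4,\ t\le0.3 & 0.2137 & 0.2142\\
n=4,\ t\ge0.3 & 0.206 & 0.207\\
n=5 & 0.185 & 0.193\\
n\ge6 & 0.156 & 0.16
\end{array}
\]
Finally, $h\le2-\sqrt2<3/4$ for $n\ge4$. \hfill\qed
\end{pf}

\subsection{Shape of the Stability Region}
Let $\ell(s)=-a(s)/b(s)$, so that $\ell(s)\notin\Lambda$ whenever $\re s\ge0$. Inequality \eqref{eq:curv} below says that a boundary circle of curvature on the unstable side of $\Lambda$ can never fit inside the right half-plane.

\begin{prop}[Curvature Bound]\label{prop:curv}
Let $a$ be Hurwitz and $x>0$. Suppose that $a+\lambda b$ has a root $s_0$ on the imaginary axis. Then $\ell$ is analytic at $s_0$, and at that point $\ell'\ne0$ and
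\begin{equation}\label{eq:curv}
-x\re(\ell''/\ell')<|\ell'|-\re\ell' .
\end{equation}
If also $3b_0\le a_2b_1$, then $\re\ell'<0$.
\end{prop}
\begin{pf}
Since $a(s_0)\ne0$, we have $b(s_0)\ne0$. The polynomial $p=a+\lambda b$ has coefficients $p_l=A_l+\jj yb_l$ for $l=0,1,2$, where $A_l=a_l+xb_l>0$. Hence $s_0\ne0$. Conjugation and rescaling of time preserve the statement, so we may take $s_0=\jj$. Then $p(\jj)=0$ reads
\begin{equation}\label{eq:root}
A_0-A_2=yb_1,\qquad A_1-1=y(b_2-b_0).
\end{equation}
Put $\mu=b_0+b_2$. At $s=\jj$, using $p(\jj)=0$, we have
\begin{align*}
p'&=-2+\jj(p_0+p_2)=-(2+y\mu)+\jj(A_0+A_2),\\
\tfrac12p''&=A_2+\jj(3+yb_2),\qquad b'=-\jj b+\jj\mu .
\end{align*}
Thus $p'\ne0$, and \eqref{eq:root} gives
\begin{align*}
\tfrac12\re(p''\overline{p'})&=3A_0+A_2+y(b_2A_0-b_0A_2)\\
&=3A_0+A_1A_2+y^2b_1b_2>0 .
\end{align*}
From $\ell-\lambda=-p/b$ we obtain $\ell'=-p'/b\neq0$ and
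\[
\frac{\ell''}{\ell'}=\frac{p''}{p'}-\frac{2b'}b=\frac{p''}{p'}+2\jj+2\chi\ell',
\]
where $\chi=\mu/(p_0+p_2+2\jj)$. As $\re(p_0+p_2)\ge x\mu$, we have $\re\chi\ge x|\chi|^2$, that is, $|1-2x\chi|\le1$. Therefore
\[
-x\re\frac{\ell''}{\ell'}<\re\big((1-2x\chi)\ell'\big)-\re\ell'\le|\ell'|-\re\ell' .
\]
For the last statement, \eqref{eq:root} gives
\begin{align*}
-|b|^2\re\ell'&=(b_2-b_0)(2+y\mu)+b_1(A_0+A_2)\\
&=b_2+\mu A_1+b_1A_0+(b_1A_2-3b_0).
\end{align*}
This is positive, because $A_2\ge a_2$ and $b$ is not the zero polynomial. \hfill\qed
\end{pf}

\begin{cor}[Filling Property]\label{cor:fill}
Let $0<x_1<x_2$, and let $\psi\in C^2[x_1,x_2]$ satisfy $\psi\ge0$, $\psi(x_2)=0$ and
\begin{equation}\label{eq:psi}
x\psi''\ge(1+\psi'^2)\big(\sqrt{1+\psi'^2}+\psi'\big).
\end{equation}
If $\Lambda$ contains $0$, $[x_1,x_2]$ and $x_1+\jj[0,\psi(x_1)]$, then it contains every $\lambda$ with $x_1\le x\le x_2$ and $|y|<\psi(x)$.
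\end{cor}
\begin{pf}
Let $Q=\{x_1\le x\le x_2,\ 0\le y\le\psi(x)\}$ and $\Psi(\lambda)=y-\psi(x)$. If the conclusion fails, $\Psi$ has a negative minimum on the compact set $Q\setminus\Lambda$. By the hypotheses, a minimiser $\lambda$ is interior to $Q$. The points just below it belong to $\Lambda$, so $a+\lambda b$ has an imaginary root $s_0$. Hence $\Psi(\ell(s))$ has a local minimum at $s_0$ relative to $\re s\ge0$.

Let $\nu=-\psi'(x)+\jj$ be the gradient of $\Psi$. The first order conditions give $\ell'=\tau\nu$ with $\tau>0$. The second order condition along the imaginary axis is $\tau^2\psi''\le-\re(\bar\nu\ell'')$. With \eqref{eq:curv}, it yields
\[
x\psi''\le-\frac{|\nu|^2}{\tau}\,x\re\frac{\ell''}{\ell'}<|\nu|^2(|\nu|+\psi'),
\]
which contradicts \eqref{eq:psi}. \hfill\qed
\end{pf}

The curvature bound is sharp. For $R,Y>0$, let $\mathcal D(R,Y)$ be the closed disc with centre $R+\jj Y$ and radius $R$.

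\begin{prop}[Realisation of Discs]\label{prop:disc}
Let $S\subset\{x\ge0\}$ be compact, symmetric about the real axis and disjoint from $\mathcal D(R,Y)$. Let $\lambda_1$ be interior to $\mathcal D(R,Y)$. Then there are gains with $S\subset\Lambda$ and $\lambda_1\notin\Lambda$.
\end{prop}
\begin{pf}
Choose $\kappa>0$ so small that $S+\kappa$ misses the disc and $\lambda_1+\kappa$ is interior to it. Set
\begin{equation}\label{eq:family}
b=\frac{s^2+2\eta s+1}Y,\qquad a=(Ys+\kappa)b-\frac{4R\eta s}Y .
\end{equation}
For small $\eta>0$ all coefficients are positive, and they are realised with $k=1$ and $G^v=G^{v0}=0$. At $\eta=0$, the polynomial $a+\lambda b$ has the simple roots $\pm\jj$ and $-(\lambda+\kappa)/Y$. The last one is stable. Uniformly in $\lambda\in S\cup\{\lambda_1\}$, the other two move to
\[
\pm\jj+\eta\Big(\frac{2R}{\lambda+\kappa\pm\jj Y}-1\Big)+O(\eta^2).
\]
With the lower sign, the bracket has positive real part when $\lambda+\kappa$ is interior to the disc, and negative real part when it is outside. The upper sign corresponds to the conjugate disc. Thus any small enough $\eta$ will do. \hfill\qed
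\end{pf}

\subsection{String Stable Control of Mixed Platoons}
Consider the following conditions on the gains.
\begin{description}
\item[D1] $a_0>0$, and $(a_2+\lambda b_2)(a_1+\lambda b_1)>a_0+\lambda b_0$ for all $\lambda\in[0,4]$;
\item[D2] at every point of the imaginary axis,
\begin{align*}
|a+b|&>|b|,\\
|a^2+3ab+b^2|&>|b|^2,\\
|a^3+5a^2b+6ab^2+b^3|&>|b|^3 .
\end{align*}
\end{description}

\begin{thm}[Four Platoon Test]\label{thm:main}
For the controller \eqref{eq:ctrl} with nonnegative gains, the following statements are equivalent.

\emph{(i)} The family $\mathcal M_{\{0,1\}}$ of all mixtures is DSS.

\emph{(ii)} Each of $\mathcal P_1$, $\mathcal P_2$, $\mathcal P_3$ and $\mathcal P_\infty$ is DSS.

\emph{(iii)} Conditions \textbf{D1} and \textbf{D2} hold.
\end{thm}
\begin{pf}
Clearly (i) implies (ii). By Propositions \ref{prop:spec} and \ref{prop:sets}, (ii) is equivalent to
\begin{equation}\label{eq:four}
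\Omega_1\cup\Omega_2\cup\Omega_3\cup[0,4]\subset\Lambda .
\end{equation}
By the Routh--Hurwitz test, \textbf{D1} means that $[0,4]\subset\Lambda$. In that case,
\[
T_m=\frac1{P_m(-a/b)}=\prod_{P_m(t)=0}\frac b{a+tb}
\]
is stable and strictly proper. The inclusion $\Omega_m\subset\Lambda$ says that $|T_m|<1$ on $\re s\ge0$. By the maximum principle, this holds for $m=1,2,3$ if and only if \textbf{D2} holds. So (ii) and (iii) are equivalent.

Assume \eqref{eq:four}. We apply Corollary \ref{cor:fill} on $[13/4,4]$ with $\psi=0.16h+h^2/8$. Here $\sigma=-\psi'$ lies in $[0.16,0.35]$, and $x\psi''=1.16-\sigma$. Thus \eqref{eq:psi} becomes
\[
(1+\sigma^2)^{3/2}-\sigma^3\le1.16 .
\]
The left side increases with $\sigma$ and is below $1.147$ at $\sigma=0.35$, so \eqref{eq:psi} holds. Next, $\psi(13/4)<0.191$ and
\[
P_3(\tfrac{13}4+\jj y)=-\tfrac1{64}+\tfrac{19}4y^2+\jj\big(y^3-\tfrac{83}{16}y\big).
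\]
The squared modulus increases with $y\ge0$ and is below $0.993$ at $y=0.191$. Hence the vertical segment required by the corollary lies in $\Omega_3\subset\Lambda$.

The corollary and \eqref{eq:small} now give $\mathcal B_n\subset\Lambda$ for all $n\ge4$. The other three lobes and the point $4$ are covered by \eqref{eq:four}. Propositions \ref{prop:lobes} and \ref{prop:spec} give (i). \hfill\qed
\end{pf}

We show next that the list cannot be shortened, and that uniform platoons cannot replace it.

\begin{prop}[Minimality of the Test]\label{prop:min}
For each $m\in\{1,2,3,\infty\}$, there are gains for which $\mathcal P_m$ is not DSS and the other three platoons are. For $m=2$, the gains can be chosen so that $\mathcal U_\epsilon$ is also DSS for every $\epsilon\in[0,1]$.
\end{prop}
\begin{pf}
In each case we apply Proposition \ref{prop:disc} with a point $\lambda_1\in\Sigma(\mathcal P_m)$, and with a set $S$ that contains the spectra of the other platoons by Proposition \ref{prop:sets}.

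\emph{Case $m=1$.} Take $S=\Omega_2\cup\Omega_3\cup[0,4]$. For $n\ge2$ we have $|P_n|>|y|^n$ off the real axis, so $S$ is a compact subset of $|y|<1$. Use $\lambda_1=1+\jj$ and $\mathcal D(1,Y)$, with $Y$ slightly below $2$.

\emph{Case $m=\infty$.} Take $S=\Omega_1\cup\Omega_2\cup\Omega_3\cup[0,3]$. For $n\le3$, the zeros of $P_n$ are below $7/2$ and $|P_n(7/2)|>1$. So $S$ lies in $x<7/2$. The disc $\mathcal D(R,\sqrt{7R})$ is given by
\[
x^2+y^2-2y\sqrt{7R}\le(2x-7)R .
\]
For large $R$, it misses $S$ and has $\lambda_1=4$ in its interior.

\emph{Case $m=2$.} Take $S=\mathcal B_3\cup\bigcup_{\epsilon\in[0,1]}E_\epsilon$. It contains $\Omega_1=E_0$, $[0,4]=E_1$ and $\Omega_3$. We claim that
\begin{equation}\label{eq:ell}
|y|\le(1+h^2)/8\quad\text{on every }E_\epsilon .
\end{equation}
It suffices to check the boundary, where $x=2(1+\epsilon)\cos^2\varphi$ and $|y|=(1-\epsilon)\sin2\varphi$ with $0\le\varphi\le\pi/2$. If $\varphi\ge\pi/4$, then $h\ge2+|y|$, so $h^2\ge8|y|$. Otherwise $t=\tan\varphi<1$, and
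\[
|y|=th-\frac{4t^3}{1+t^2}\le\frac{h^2}8+\frac{2t^2(1-t)^2}{1+t^2}\le\frac{h^2+1}8 .
\]
On $\mathcal D(4,4.15)$ we have $y\ge0.15+h^2/8>0.273h$. This disc therefore misses $S$, by \eqref{eq:ell} and Proposition \ref{prop:lobes}. Its interior contains $\lambda_1=2.73+0.4\jj$, where $|P_2|^2<0.98$.

\emph{Case $m=3$.} Take $S=\Omega_1\cup\Omega_2\cup[0,4]$ and the disc $\mathcal D(4.82,4.75)$. Its interior contains $\lambda_1=3.28+0.183\jj$, where $|P_3|^2<0.992$. It misses $[0,4]$ because $0.82^2+4.75^2>4.82^2$.

Put $\nu=(36+77\jj)/85$ and $X=\re(\bar\nu(\lambda-3/2))$. Then $X>0.889$ on the disc, and $X\le67/85$ on $\Omega_1$. On $\Omega_2$, the number $W=(\lambda-3/2)^2=5/4+P_2$ satisfies
\[
|W|\le\tfrac27|W|^2+\tfrac78\le\tfrac{45}{28}+\tfrac57\re P_2 .
\]
Consequently,
\begin{align*}
2X^2&=|W|+\re(\bar\nu^2W)\\
&\le\tfrac{45}{28}+\tfrac54\re\nu^2+\big|\tfrac57+\nu^2\big|<1.577 .
\end{align*}
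Hence $X<0.888$ on $\Omega_2$, and the disc misses $S$. \hfill\qed
\end{pf}

\subsection{Intermediate Symmetry Constants}
Propositions \ref{prop:spec} and \ref{prop:sets} already give an exact condition for DSS of $\mathcal M_{[0,1]}$. To obtain explicit tests, we compute the convex hull of its spectrum. Hagger \cite{Hagger} showed that the constant coefficient operators determine this hull for tridiagonal operators whose diagonals vary independently. That result does not apply here, because $\varepsilon_i$ enters two diagonals, but the same conclusion holds.

\begin{prop}[Convex Hull of the Spectrum]\label{prop:hull}
The convex hull of $\Sigma(\mathcal M_{[0,1]})$ equals the convex hull $\mathcal C$ of the disc $\Omega_1$ and the point $4$.
\end{prop}
\begin{pf}
The spectrum contains $\Omega_1$ and $4$. It remains to show that $|D_\varepsilon(\lambda)|\le1$ implies $\lambda\in\mathcal C$. The minors used in Proposition \ref{prop:sets} satisfy $\Delta_0=D_\varepsilon$, $\Delta_N=1$ and
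\begin{equation}\label{eq:rec}
(\lambda-1)\Delta_i=\varepsilon_i(\Delta_i-\Delta_{i+1})-\Delta_{i-1}
\end{equation}
for $1\le i\le N$.

Suppose that $x\le1$ and $|1-\lambda|>1$. By symmetry, take $y\le0$. The ratios $r_i=\Delta_{i-1}/\Delta_i$ obey $r_N=1-\lambda$ and $r_i=(1-\lambda)+\varepsilon_i(1-1/r_{i+1})$. By downward induction, both terms lie in the closed first quadrant and $|r_i|\ge|1-\lambda|>1$. Thus $|D_\varepsilon|>1$, which settles the case $x\le1$.

In $x>1$, the set $\mathcal C$ is described by the inequalities $\re(\bar\nu(\lambda-1))\le1$, where $|\nu|=1$ and $c=\re\nu\in[0,1/3]$. Fix such a $\nu$, put $\varepsilon_0=0$, and define
\[
\theta_i=\frac{\varepsilon_i}{1-c+c\varepsilon_i},\quad
\pi_i=1-c\theta_i,\quad \mu_i=\pi_i(1-c\varepsilon_i).
\]
Then $\theta_i\in[0,1]$ and $\pi_i\varepsilon_i=(1-c)\theta_i$. Multiply \eqref{eq:rec} by $\bar\nu\pi_i\bar\Delta_i$, sum over $i$ and take real parts. This gives
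\begin{equation}\label{eq:sum}
\begin{split}
\big(\re(\bar\nu(\lambda-1))&-1\big)\sum_{i=1}^N\pi_i|\Delta_i|^2\\
&=\frac{|\Delta_0|^2-1}2-\sum_{i=0}^{N-1}Q_i ,
\end{split}
\end{equation}
where
\begin{align*}
Q_i={}&\tfrac12\mu_i|\Delta_i|^2+\tfrac12\mu_{i+1}|\Delta_{i+1}|^2\\
&+\re\big((\pi_{i+1}\bar\nu+\pi_i\varepsilon_i\nu)\Delta_i\bar\Delta_{i+1}\big).
\end{align*}
The form $Q_i$ is affine in $(\theta_i,\theta_{i+1})$, so it is nonnegative if it is so at the four corners of the unit square. There, the determinant condition is an equality at $(0,0)$ and $(0,1)$. It reads $c^2(5-4c)\le(1-c)^2$ at $(1,0)$, and $2c\le1-c$ at $(1,1)$. Both hold for $0\le c\le1/3$. So the right side of \eqref{eq:sum} is nonpositive when $|\Delta_0|\le1$. \hfill\qed
\end{pf}

\begin{cor}[DSS for All Symmetry Constants]\label{cor:all}
Consider the controller \eqref{eq:ctrl} with nonnegative gains.

\emph{(i)} Suppose that $3kG^p\le K^{v0}(K^p+kG^v)$. Then $\mathcal M_{[0,1]}$ is DSS if and only if $\mathcal P_1$ is, that is, if and only if $a$ is Hurwitz and $|a+b|>|b|$ on the imaginary axis.

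\emph{(ii)} If $\mathcal P_1$ and $\mathcal P_\infty$ are DSS after the neighbour gains are multiplied by $1.21$, then $\mathcal M_{[0,1]}$ is DSS with the original gains. This statement is false with $1.15$ in place of $1.21$.
\end{cor}
\begin{pf}
(i) The platoon $\mathcal P_1$ is DSS if and only if $\Omega_1\subset\Lambda$. Since $\Omega_1$ is connected and contains $0$, this is the stated frequency condition. Assume that it holds. Every point of $\mathcal C$ is reached from $\Omega_1$ by moving to the right. Suppose that such a ray first leaves $\Lambda$ at $\lambda$. Then $x>0$ and $a+\lambda b$ has an imaginary root $s_0$. By Proposition \ref{prop:curv}, $\re\ell'(s_0)<0$. For small $t>0$, the polynomial $a+(\lambda-t)b$ then has the unstable root $s_0-t/\ell'+O(t^2)$, which is a contradiction. Thus $\mathcal C\subset\Lambda$.

(ii) Put $\rho=1.21$. The hypothesis is $\rho\Omega_1\cup[0,4\rho]\subset\Lambda$. Let $\psi$ describe the lower boundary of $\mathcal D(4\rho,4\rho)$ over $[8\rho/5,4\rho]$. It satisfies \eqref{eq:psi} with equality, and its left end $\rho(8+4\jj)/5$ belongs to $\rho\Omega_1$. So Corollary \ref{cor:fill} applies.

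On this disc, $x+\sqrt8\,y\ge4\rho(\sqrt8-2)>4$, whereas $x+\sqrt8\,|y|\le4$ on $\mathcal C$. Hence the part of $\mathcal C$ with $x\ge8\rho/5$ has $|y|<\psi(x)$ and lies in $\Lambda$. The rest of $\mathcal C$ lies in the convex hull of $\Omega_1$ and the section of $\mathcal C$ at $x=8\rho/5$. Both sets lie in $\rho\Omega_1$, so $\mathcal C\subset\Lambda$.

Finally, $\mathcal D(4.6,4.6)$ is tangent to $1.15\,\Omega_1$ and to $[0,4.6]$, and its interior contains $2.73+0.4\jj\in\Omega_2$. Raise the disc slightly and apply Proposition \ref{prop:disc}. \hfill\qed
\end{pf}

Part (i) always applies when $G^p=0$. The failure of uniform tests in Proposition \ref{prop:min} therefore requires an integrator that uses the positions of the neighbours.

\section{Numerical Examples}\label{sec:examples}
We first take the gains of \cite[Section 4]{Silva}, with the position couplings replaced by linear ones of slopes $K^p=0.1188^2$ and $G^p=0.01$. After rounding,
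\begin{align*}
a&=s^3+0.6s^2+0.68577s+0.07226,\\
b&=0.0121s^2+0.016621s+0.002508 .
\end{align*}
Here $3b_0\le a_2b_1$, and this is preserved when the neighbour gains are multiplied by a factor $\rho$. For $\rho=100$, the value of $|a+\rho b|^2-|\rho b|^2$ at $\jj\omega$ is
\[
\omega^2(\omega^4-2.884\,\omega^2+2.187)+0.041>0 .
\]
By Corollary \ref{cor:all}, DSS holds for all $\varepsilon_i\in[0,1]$ with one hundred times the neighbour gains.

For comparison, at a vehicle with $\varepsilon_i=1$, conditions \textbf{C2*} and \textbf{C3*} of \cite{Silva} require $\mu_2(J_{i,i})+2\|J_{i,i-1}\|_2<0$, where $\mu_2$ is the Euclidean matrix measure. These two matrices are similar to $F_0-2F_1$ and $F_1$. The first has trace $-(K^{v0}+2K^v)$, and the second has the eigenvalue $K^v$. The conditions thus force $K^v<K^{v0}/4$, or $\rho<12.4$. In return, they also cover nonlinear and time varying couplings.

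For the second example, take \eqref{eq:family} with $Y=5$, $R=4.8$, $\kappa=0.6$ and $\eta=0.01$, that is,
\begin{align*}
a&=s^3+0.14s^2+0.964s+0.12,\\
b&=0.2s^2+0.004s+0.2 .
\end{align*}
Then $a$ is Hurwitz, and $\ell(\jj\omega)=-0.6-5\jj\omega+9.6/(1+\jj\xi)$ with $\xi=50(\omega-1/\omega)$. Since $|\omega|\ge1-0.01|\xi|$, the points of this curve with $0\le h\le4$ satisfy
\[
|y|\ge5-0.05\sqrt{\frac{5+h}{4.6-h}}-\sqrt{4.8^2-(h+0.2)^2}.
\]
Evaluated numerically, the right side exceeds the bound \eqref{eq:ell} by more than $0.02$. The curve therefore misses every $E_\epsilon$, and every uniform platoon is DSS. However, $\ell(0.986\jj)\approx2.613-0.400\jj$, where $|T_2|>1.1$. If every second vehicle ignores its follower, an oscillation at this frequency grows by more than $10\%$ per pair, and so by a factor above $10^4$ over $200$ vehicles.

\section{Conclusion}\label{sec:conclusion}
For double integrators under linear distributed integral control with common nonnegative gains, four platoons decide disturbance string stability of all fixed mixtures of bidirectional and predecessor following vehicles, and all four are needed. For intermediate symmetry constants, predecessor following alone decides when $3b_0\le a_2b_1$. For other gains we have an exact spectral condition and a sufficient gain margin, but not a finite exact test. Finding one, and treating saturating couplings and constants that switch in time, are left for future work.

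\end{document}
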